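# Small Sufficient Partitions Can Take Many Rounds to Find: The Round Complexity of Exact Decomposition for Simple Recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic linear program with simple recourse, $n$ first-stage variables and $N$ single-row scenarios can be aggregated into $n+2$ scenarios without changing its value. We ask how many rounds a decomposition method needs to find such a partition, an exact optimal solution, or the optimal value. Each block of scenarios may report $s$ numbers per round, and the bound may not depend on the length of the numbers.

We prove that every such method, even a randomized one with unlimited local memory and time, needs at least $\binom{n+r}{n}-4$ rounds in the worst case when $N\ge (s\binom{n+r}{n})^{\gamma r}$. Here $r$ is any positive integer and $\gamma$ is an absolute constant. Hence the number of rounds and the message size cannot both be polynomial in $n$ and $\log N$, as they can when the expectation is replaced by a maximum. The hard instances have random technology rows, and their integer data have length polynomial in $\binom{n+r}{n}$ and $\log N$.

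We match the bound in two regimes with protocols that are efficient in communication but not in running time. For fixed $n$, the number of rounds is $\Theta((\log N/\log s)^n)$ when $s$ lies between a suitable power of $\log N$ and $N$. For $n$ between $\log N$ and a small power of $N$, the best common bound on rounds and message size is $2^{\Theta(\sqrt{\log N\log n})}$.

## 1 Introduction

We study the limits of decomposition for two-stage stochastic programs with simple recourse. The problem is

$$z^*=\min_{x\in X} f(x),\qquad f(x):=c^\top x+\sum_{k=1}^N \ell_k(x)_+,\qquad \ell_k(x):=h^k-T^kx. \tag{1}$$

Here $X\subseteq\mathbb R^n$ is a polyhedron, $T^k$ is a row vector, and $t_+=\max\{t,0\}$. Probabilities and penalties are absorbed into $(T^k,h^k)$. A scenario with several separately penalized rows counts as several scenarios. We assume that (1) has an optimal solution and that $N\ge4$. We write $\log$ for the logarithm to base 2.

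A partition $\mathcal N$ of the scenarios gives the relaxation

$$z_{\mathcal N}=\inf_{x\in X}\ c^\top x+\sum_{P\in\mathcal N}\Big(\sum_{k\in P}\ell_k(x)\Big)_+ . \tag{2}$$

Song and Luedtke [16] call $\mathcal N$ *completely sufficient* if $z_{\mathcal N}=z^*$. They show that $n+2$ components are enough, and they search for a small sufficient partition by refining and merging components. They note that the existence result bounds neither the size of the partitions visited nor the number of iterations.

There is good reason to expect a method that bounds both. If the sum in (1) is replaced by a maximum, Clarkson's reweighting method [5] finds the decisive scenarios exactly. It needs $O(nr)$ passes with $N^{1/r}\mathrm{poly}(n,\log N)$ stored scenarios, whatever the data [2]. We show that no comparable method exists for sums. To cover refinement rules that have not yet been proposed, we restrict only the amount of information that reaches the master problem.

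**Definition 1** *The scenario data are integers of absolute value less than $2^L$, where $L\ge\log N$. The scenarios are divided into blocks, and each block knows its own data. The division and $X,c,N,L$ are public. In a* round*, the blocks take turns in a prescribed order, and each writes at most $sL$ bits on a public board. Local memory, computing time and shared randomness are unlimited. A protocol* solves *(1) if, with probability at least $2/3$, at its end:*

*(a) the board determines an optimal solution;*

*(b) the board determines $z^*$; and*

*(c) each block knows the labels of its scenarios in a completely sufficient partition with at most $n+2$ components.*

*$R(n,N,s)$ is the least number of rounds that suffices for all $L$, $X$, $c$, divisions and orders.*

An iteration of a partition-based algorithm with at most $m$ components is one round with $s=O(mn)$. Each block stores its own labels and computes the master solution $\hat x$ from the board. It then reports the sums of $(T^k,h^k)$ by component and by the sign of $\ell_k(\hat x)$. This covers all the refinement and merging strategies of [16].

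The model also covers single-cut Benders decomposition, level and bundle methods with aggregate cuts, and any algorithm that makes passes over the data with $sL$ bits of memory. A method that sends one cut per scenario has $s$ as large as the data, and our lower bound says nothing about it.

Our main result is the following.

**Theorem 1** *There is an absolute constant $\gamma$ such that, for all positive integers $n,r,s$,*

$$N\ge\Big(s\tbinom{n+r}{n}\Big)^{\gamma r}\quad\Longrightarrow\quad R(n,N,s)\ge\tbinom{n+r}{n}-4 .$$

*The bound holds if only one of (a), (b) and (c) is required, even with $s+n+2$ components allowed in (c). It holds for instances in which $X$ is a box, $L=O(\binom{n+r}{n}^4\log N)$, and a completely sufficient partition with two components exists.*

We complement it with two upper bounds. They count communication only, and the computation between rounds is not polynomial.

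**Theorem 2** *(i) For each $n$ there is a constant $C_n$ such that $R(n,N,s)\le C_n(\log N/\log s)^n$ whenever $(\log N)^{C_n}\le s\le N$.*

*(ii) There is an absolute constant $\gamma'$ such that, for each positive integer $r$, $R(n,N,s)\le(n\log N)^{\gamma' r}$ whenever $s\ge N^{1/r}(n\log N)^{\gamma'}$.*

**Corollary 1** *(i) For some $N=2^{O(n^2)}$, we have $R(n,N,2^n)\ge2^n-4$. Thus rounds and message size cannot both be polynomial in $n$ and $\log N$.*

*(ii) For fixed $n$ and $(\log N)^{C_n}\le s\le N$,*
$$R(n,N,s)=\Theta\big((\log N/\log s)^n\big).$$

*(iii) For $\log N\le n\le N^{1/(3\gamma)}$,*
$$\min_s\max\{s,R(n,N,s)\}=2^{\Theta(\sqrt{\log N\log n})}.$$

Long numbers are unavoidable in Theorem 1. The ellipsoid method solves (1) in a number of rounds polynomial in $n$ and the encoding length of the coefficients. Theorem 1 says that this dependence on the encoding length cannot be removed while messages stay small. It resembles in this respect the lower bound for log-barrier methods in [1], but it applies to every algorithm in the model. It does not conflict with the recently announced strongly polynomial algorithm for linear programming [19], which has access to all the data at once.

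Partition-based methods have been combined with level decomposition [17] and extended to continuous distributions [15]. Forcier and Leclère [9] bound their iteration count by comparison with the L-shaped method.

Exact algorithms with bounds independent of the data go back to the multidimensional search of Megiddo [12], which Zemel [18] applied to sums such as (1). Cslovjecsek et al. [8] use this search to solve block-structured linear programs in parallel time $2^{O(n^2)}(\log N)^{n+1}$ for blocks of fixed size. Chan and Chen [4] give a multi-pass version for linear programming, and Theorem 2(i) adapts their approach. Corollary 1(ii) shows that, in our model, the exponent of the logarithm must grow linearly with $n$.

The closest lower bounds that we know concern selection [13] and linear programming in very low dimension [2, 4, 10]. They give about $r$ passes with memory $N^{1/r}$, which corresponds to the case $n=1$ of Theorem 1. Our proof uses pointer chasing [14] and standard entropy inequalities [7]. The new ingredient is a way to fit a chain of $\binom{n+r}{n}-1$ pointers into $n$ dimensions without exposing a shortcut.

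Section 2 proves Theorem 1. Section 3 proves Theorem 2 and Corollary 1. Section 4 extends the lower bound to expected value constraints and to regression.

## 2 A lower bound for every decomposition method

In our instances, the recourse function of block $j$ is almost a function of a single linear form $a_j^\top x$, so its linear pieces are almost parallel slabs. The vector $c$ selects a slab of block 1. A slight tilt of the gradient on that slab selects a slab of block 2, and so on.

The selected slabs must have a common point. There are far more than $n$ of them, so this requirement correlates the blocks, and a protocol might use the correlation to skip ahead. To prevent this, we hide the selected slab among new decoys each time the chain reveals something about its position. The construction ensures that this happens at most $r$ times for each block.

Throughout this section $J:=\binom{n+r}{n}-1$. We may assume that $J\ge4$. Note that $n,r\le J$.

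### 2.1 Directions and scales

Consider the binary tree whose nodes are reached from the root by at most $n-1$ left turns and at most $r-1$ right turns. It has $\sum_{a<n}\sum_{b<r}\binom{a+b}{a}=J$ nodes. Number them $1,\dots,J$ in in-order: left subtree, node, right subtree. There will be one block for each node.

Let $d(u)$ be the depth of node $u$, and let $D(u)$ be its left subtree. Let $B(j)$ consist of $j$ and the ancestors that have $j$ in their right subtree. Define

$$v_u=(1,d(u),\dots,d(u)^{n-1}).$$

Let $a_j\in\mathbb Z^n$ be the coefficient vector of the polynomial $\prod_{u}(t-d(u))$, where $u$ ranges over the ancestors that have $j$ in their left subtree. Then $\kappa_{ju}:=a_j^\top v_u$ is the value of this polynomial at $d(u)$. The numbers $\kappa_{ju}$ and all entries of $a_j$ and $v_u$ are at most $\Gamma:=(n+r)^n$ in absolute value.

Let $M\ge2$ be an integer, to be chosen in Section 2.4, and put $K=100J^3\Gamma M$. Assign the scales $\sigma_u=K^{2J},K^{2J-2},\dots,K^2$ to the nodes in pre-order: node, left subtree, right subtree. Then, for every $u$,

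$$\sum_{u':\,\sigma_{u'}<\sigma_u}\Gamma KM\sigma_{u'}\le\frac{\sigma_u}{100J^2}. \tag{3}$$

**Lemma 1** *Write $B(j)=\{u_1<\dots<u_b=j\}$.*

1. *We have $b\le r$, and $\{1,\dots,j\}$ is the disjoint union of $B(j),D(u_1),\dots,D(u_b)$.*
2. *If $j<J$, then $B(j+1)\subseteq B(j)\cup\{j+1\}$.*
3. *We have $\kappa_{ju}\neq0$ for $u\in B(j)$, and $\sigma_{u_1}>\dots>\sigma_{u_b}$. Also $\sigma_{u'}<\sigma_u$ for $u'\in D(u)$.*
4. *If $u>j$, then $\kappa_{ju}=0$ or $\sigma_u<\sigma_j$.*

Proof: Part 1 follows from the definition of in-order and the bound on right turns. The right subtree of a node $u$ is an interval starting at $u+1$. If it contains $j+1$, then it contains $j$ or $u=j$. This gives part 2.

Nodes on one root path have different depths, and a node precedes its descendants in pre-order. This gives part 3. Finally, a node $u>j$ that precedes $j$ in pre-order is an ancestor with $j$ in its left subtree, so $\kappa_{ju}=0$. □

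### 2.2 Construction of the instances

Draw independent *secrets* $\zeta_u=(C_u,F_u)$ for $u=1,\dots,J$. The entries $C_u\in\{0,\dots,M-1\}$ and $F_u\in\{0,\dots,\sigma_u-1\}$ are independent and uniform, except that $C_1=0$. Put

$$\xi_u=K\sigma_uC_u+F_u,\qquad x^\circ=\sum_u\xi_uv_u .$$

Then $0\le\xi_u<KM\sigma_u$. Consequently $x^\circ\in X:=[0,K^{2J+2}]^n$, and $|a_j^\top x^\circ|\le K^{2J+2}$ for every $j$.

Block $j$ receives a *table* $Y_j$. This is a complete $M$-ary tree with one level for each of $u_1,\dots,u_b$. Each table node $(\omega_1,\dots,\omega_i)$ holds an *offset* $o(\omega_1,\dots,\omega_i)\in\{0,\dots,\sigma_{u_i}-1\}$. If $j<J$, each leaf also holds a *pointer* in $\{0,\dots,M-1\}$.

The *true leaf* is $(C_{u_1},\dots,C_{u_b})$, and its pointer is $C_{j+1}$. On the path to it, the offset at the level of $u\in B(j)$ is

$$(F_u+e_{ju})\bmod\sigma_u,\qquad e_{ju}:=\Big\lfloor\kappa_{ju}^{-1}\sum_{u'\in D(u)}\kappa_{ju'}\xi_{u'}\Big\rfloor . \tag{4}$$

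All other entries of all tables are independent and uniform. Thus the tables are independent given $\zeta$. The conditional law of $Y_j$ depends only on $\zeta_{\le j+1}$, the secrets with index at most $j+1$.

Call the outcome *regular* if $0\le F_u+e_{ju}<\sigma_u$ for all $j$ and all $u\in B(j)$. By (3), $|e_{ju}|\le\sigma_u/(50J^2)$. Moreover, $e_{ju}$ is independent of $F_u$. A union bound shows that the outcome is regular with probability at least $49/50$.

Define the *position* of a leaf $\omega$ of $Y_j$ by

$$p(\omega)=\sum_{i=1}^b\kappa_{ju_i}\big(K\sigma_{u_i}\omega_i+o(\omega_1,\dots,\omega_i)\big).$$

**Lemma 2** *The positions of two leaves of $Y_j$ differ by at least $8\sigma_j$, and their order does not depend on the entries of $Y_j$. In a regular outcome, the position of the true leaf is within $\sigma_j$ of $a_j^\top x^\circ$.*

Proof: Suppose $\omega$ and $\omega'$ first differ at level $i$. That level contributes $\kappa_{ju_i}(K\sigma_{u_i}(\omega_i-\omega_i')+\delta)$ to the difference of their positions, where $|\delta|<\sigma_{u_i}$. By (3), the later levels contribute at most $\sigma_{u_i}$ in absolute value. Hence the difference has the sign of $\kappa_{ju_i}(\omega_i-\omega'_i)$ and has magnitude at least $(K-2)\sigma_{u_i}\ge8\sigma_j$.

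By part 1 of Lemma 1,

$$a_j^\top x^\circ=\sum_{u\in B(j)}\Big(\kappa_{ju}\xi_u+\sum_{u'\in D(u)}\kappa_{ju'}\xi_{u'}\Big)+\sum_{u>j}\kappa_{ju}\xi_u .$$

In a regular outcome, the true position is $\sum_{u\in B(j)}\kappa_{ju}(\xi_u+e_{ju})$. This differs from the first sum by at most $J\Gamma\le\sigma_j/2$. The last sum has absolute value at most $\sigma_j/2$, by part 4 of Lemma 1 and (3). □

We now turn tables into scenarios. Rank the leaves of $Y_j$ by position, so that $p_{j,1}<p_{j,2}<\cdots$. By Lemma 2, the map from leaves to ranks is public. Let $i_j$ be the rank of the true leaf. Since $B(1)=\{1\}$ and $C_1=0$, the rank $i_1$ is public too.

By part 2 of Lemma 1, each leaf of $Y_j$ names a leaf of $Y_{j+1}$: keep the coordinates that belong to $B(j+1)$, and append the pointer. Let $q_{j,i}$ be the rank of the leaf named by leaf $i$, and let $q_{j,0}=0$. Then $q_{j,i_j}=i_{j+1}$.

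Put $\Omega=K^{3J+2}$ and $w_j=\Omega^{J+1-j}$. Set $c=-w_1i_1a_1$, and give block $j$ one scenario for each leaf:

$$
\begin{aligned}
\ell_{j,i}(x)&=w_j\,(a_j^\top x-p_{j,i}+4\sigma_j)-w_{j+1}(q_{j,i}-q_{j,i-1})\,a_{j+1}^\top x\qquad(j<J),\\
\ell_{J,i}(x)&=w_J\,(a_J^\top x-p_{J,i}+4\sigma_J)+1 .
\end{aligned}\tag{5}
$$

The data of block $j$ are a function of $Y_j$ alone. There are at most $JM^r$ scenarios, and all coefficients have $O(J^2\log K)$ bits.

**Proposition 1** *In a regular outcome the following hold.*

1. *$\ell_{j,i}(x^\circ)$ is positive for $i\le i_j$ and negative for $i>i_j$.*
2. *The point $x^\circ$ minimizes $f$ over $\mathbb R^n$, and $z^*\equiv i_J\pmod\Omega$.*
3. *At every minimizer $x$, we have $\ell_{J,i}(x)\ge0$ for $i\le i_J$ and $\ell_{J,i}(x)\le0$ for $i>i_J$.*
4. *Partitioning the scenarios by their sign at $x^\circ$ is completely sufficient.*

Proof: By Lemma 2, the first term of (5) at $x^\circ$ is at least $3\sigma_jw_j$ for $i\le i_j$. It is at most $-3\sigma_jw_j$ for $i>i_j$. The second term is at most $w_j$ in absolute value, because $M^rK^{2J+2}\le\Omega$. This proves part 1.

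The gradient of $\sum_{i\le i_j}\ell_{j,i}$ is $w_ji_ja_j-w_{j+1}i_{j+1}a_{j+1}$ for $j<J$, and it is $w_Ji_Ja_J$ for $j=J$. These vectors sum to $-c$. Using $t_+=t+(-t)_+$, we obtain

$$f(x)=\sum_j\sum_{i\le i_j}\ell_{j,i}(0)+\sum_j\Big(\sum_{i\le i_j}(-\ell_{j,i}(x))_++\sum_{i>i_j}\ell_{j,i}(x)_+\Big).$$

The first double sum is congruent to $i_J$ modulo $\Omega$. The rest is nonnegative and vanishes at $x^\circ$. Parts 2 and 3 follow. For the partition in part 4, the objective of (2) is convex and agrees with $f$ near $x^\circ$, so $x^\circ$ minimizes it. □

### 2.3 What short messages can reveal

We first show that, until the chain reaches block $j$, a little information about $Y_j$ says almost nothing about the remaining secrets.

**Lemma 3** *Let $1\le t<j$, and condition on a value of $\zeta_{\le t}$. Let $A$ be a set of tables with $\mathbb P(Y_j\in A)=\alpha>0$. Conditioning further on $Y_j\in A$ changes the law of $\zeta$ by at most $\sqrt{\ln(1/\alpha)/(2M)}$ in total variation.*

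Proof: Let $u_i$ be the first element of $B(j)$ that exceeds $t$. The table node $(C_{u_1},\dots,C_{u_{i-1}})$ and the offsets on the path to it are determined by $\zeta_{\le t}$. Let $Y^{(0)},\dots,Y^{(M-1)}$ be the contents of the subtrees rooted at its children, including the offsets of those children.

Suppose we also fix $C_1,\dots,C_j$ and all $F_u$ with $u\le j$ other than $F_{u_i},\dots,F_{u_b}$. For $u\in B(j)$, the set $D(u)$ is disjoint from $B(j)$, so all the numbers $e_{ju}$ are now fixed. By (4), the remaining true offsets are independent and uniform. The true pointer, if there is one, is uniform and independent of them.

It follows that, given $\zeta_{\le t}$, the subtrees $Y^{(\mu)}$ are independent. It also follows that $C_{u_i}$ is uniform and independent of $Y_j$.

The probability of a table given $\zeta$ is a constant times the indicator that its true path agrees with $\zeta$. Hence, given $Y_j$ and $C_{u_i}=\mu$, the law of $\zeta$ depends only on $\mu$ and $Y^{(\mu)}$. The distance in the statement is therefore at most the average over $\mu$ of the distance between the laws of $Y^{(\mu)}$ with and without conditioning on $A$.

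Let $\Delta_\mu$ be the relative entropy of the conditional law of $Y^{(\mu)}$ with respect to its unconditional law. Relative entropy with respect to a product measure is superadditive, so $\sum_\mu\Delta_\mu\le\ln(1/\alpha)$. By Pinsker's inequality, the $\mu$th distance is at most $\sqrt{\Delta_\mu/2}$. Concavity of the square root finishes the proof. □

Let the blocks speak in the order $J,J-1,\dots,1$. The next result shows that a protocol gains only one link of the chain per round.

**Proposition 2** *Consider a deterministic protocol with $\bar t\le J-2$ rounds and messages of $S$ bits, where $M\ge10^7J^{10}S$. The joint law of $C_J$ and the transcript is within total variation distance $1/10$ of a law under which $C_J$ is uniform and independent of the transcript.*

Proof: Fix a transcript. Let $A_{j,t}$ be the set of tables with which block $j$, shown the preceding parts of this transcript, would send the messages recorded for it in rounds $1,\dots,t$. In particular, $A_{j,0}$ contains all tables. The transcript occurs exactly when $Y_j\in A_{j,\bar t}$ for all $j$.

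Let $I_{j,t}=\zeta_{\le t}$ if $t<j$ and $t\le\bar t$. Otherwise let $I_{j,t}=\zeta$. Treating the sets $A_{j,t}$ as fixed, define

$$\alpha_{j,t}=\mathbb P(Y_j\in A_{j,t}\mid I_{j,t}),\qquad\alpha'_{j,t}=\mathbb P(Y_j\in A_{j,t}\mid I_{j,t+1}).$$

Given $\zeta$, the transcript has probability $\prod_j\alpha'_{j,\bar t}$.

*A simulation.* Draw $\zeta$ from its true law, and generate the messages one at a time. In round $t$, block $j$ sends each possible message with probability equal to the resulting value of $\alpha_{j,t}/\alpha'_{j,t-1}$. If the denominator is zero, it sends a fixed message. When all these quantities are positive,

$$\frac{\text{true probability of }(\zeta,\text{transcript})}{\text{simulated probability}}=\prod_{j=1}^J\prod_{t=1}^{\bar t}\frac{\alpha'_{j,t}}{\alpha_{j,t}}. \tag{6}$$

In round $t$ of the simulation, the blocks $j>t$ use only $\zeta_{\le t}$. The blocks $j\le t$ speak after them and use only $\zeta_{\le t+1}$. This has two consequences.

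- The simulated transcript is independent of $C_J$, since $\bar t+1<J$.
- For $t<j$, the simulated transcript through the message of block $j$ in round $t$ is independent of $\zeta$ given $\zeta_{\le t}$.

*The simulation is accurate.* Put $\theta=1/(30J^2)$. Call $(j,t)$ *good* if

$$\alpha_{j,t}\ge\theta2^{-S}\alpha'_{j,t-1}\qquad\text{and}\qquad\alpha'_{j,t}\ge(1-\theta)\alpha_{j,t}. \tag{7}$$

We bound the simulated probability that $(j,t)$ is the first pair of block $j$ that is not good. There are $2^S$ messages, so the first inequality of (7) accounts for probability at most $\theta$.

If that inequality holds and the earlier pairs of block $j$ are good, then $\alpha_{j,t}\ge\alpha_0:=(\theta2^{-S-1})^J$. Here $\ln(1/\alpha_0)\le8J^2S$. For $t\ge j$ the second inequality is automatic, because $\alpha'_{j,t}=\alpha_{j,t}$.

For $t<j$, condition on $\zeta_{\le t}$ and on the transcript through this message. This determines $A_{j,t}$ and $\alpha_{j,t}$. By the second consequence above, $\zeta$ still has its original law given $\zeta_{\le t}$. By Bayes' rule, $\alpha'_{j,t}/\alpha_{j,t}$ is the ratio of the probabilities of the value of $I_{j,t+1}$ with and without conditioning on $Y_j\in A_{j,t}$. If $\alpha_{j,t}\ge\alpha_0$, Lemma 3 therefore gives

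$$\mathbb E\,(1-\alpha'_{j,t}/\alpha_{j,t})_+\le2J\sqrt{S/M}\le\theta^2 .$$

By Markov's inequality, the second inequality of (7) also accounts for probability at most $\theta$.

Thus, with simulated probability at least $1-2J^2\theta$, all pairs are good and the ratio (6) is at least $1-J^2\theta$. The true and simulated laws are at distance at most $3J^2\theta=1/10$. □

### 2.4 Proof of Theorem 1

Take $M=\lfloor N^{1/(2r)}\rfloor$. The instance has at most $J\sqrt N\le N$ scenarios, and we pad it with zero scenarios. Since $\log K=O(J\log J+\log N)$, we can take $L=\Theta(J^4\log N)$.

Choose $S=O(J^2sL)$ large enough that one message can hold the sums of a block's data over $s+n+2$ components. The hypothesis of Proposition 2 then requires $M\ge C J^{16}s\log N$ for an absolute constant $C$. We have $\log N=O(J\sqrt M)$ and $M\ge\frac12(s(J+1))^{\gamma/2}$. The requirement therefore holds when $\gamma$ is a large enough constant.

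Suppose a protocol achieves one of (a), (b) and (c) in at most $J-4$ rounds. On a regular instance where it succeeds, two more rounds suffice to put on the board a list of at most two values that contains $C_J$.

- **Task (a).** The values $\ell_{J,i}(x)$ decrease strictly with $i$. Part 3 of Proposition 1 leaves at most two possibilities for $i_J$, and block $J$ announces them.
- **Task (b).** Part 2 of Proposition 1 determines $i_J$, because $M^r<\Omega$.
- **Task (c).** The blocks report their sums by component, which makes (2) public. Take an optimal dual solution of its linear programming formulation, and give each scenario the multiplier of its component. The result is dual feasible for (1) with value $z^*$, so it is optimal. By complementary slackness with $x^\circ$, scenario $(J,i)$ has multiplier 1 for $i\le i_J$ and 0 otherwise. Block $J$ announces $i_J$.

In each case, the rank determines the leaf and hence $C_J$.

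The extended protocol succeeds on our distribution with probability at least $\frac23\cdot\frac{49}{50}$. Some fixed choice of its random bits does at least as well. Proposition 2 bounds this probability by $1/10+2/M$, a contradiction. The remaining assertions of the theorem follow from the construction and part 4 of Proposition 1. □

## 3 Upper bounds

### 3.1 Removing degeneracy

We first reduce (1) to a problem of the form

$$\min_{x\in Q}\ g(x)+\sum_{k\in A}\ell_k(x)_+ . \tag{8}$$

Here $Q$ is a public polytope, $g$ is a public strongly convex function, and no $n+1$ of the $\ell_k$ have a common zero. Each block knows which of its scenarios belong to $A$.

For given public data there are finitely many instances. For each solvable instance, mark its optimal solution of minimum norm. For each of its insufficient partitions, also mark a point of $X$ where the objective of (2) is below $z^*$. Let $Q$ be the intersection of $X$ with a box containing all marked points. Take $g(x)=c^\top x+\eta\|x\|^2$, and add $\sum_{i=0}^nk^i\delta^{i+1}$ to $h^k$.

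Any $n+1$ rows $T^k$ have a linear dependence. By the Vandermonde determinant, this dependence annihilates the perturbed right-hand sides for only finitely many $\delta$. Hence the condition on common zeros holds for all small $\delta>0$.

Choose $\eta>0$ and then $\delta>0$ small enough for all the finitely many instances. The minimizer $\bar x$ of (8) then gives all three outputs.

- It is arbitrarily close to the optimal solution of minimum norm, which is therefore the marked point nearest to $\bar x$.
- One more round evaluates $f$ at that solution.
- Group the scenarios whose perturbed value at $\bar x$ is positive, group those whose value is negative, and leave the remaining at most $n$ scenarios single. This aggregation preserves the objective of (8) near $\bar x$, and hence its minimum. That minimum is arbitrarily close to $z^*$, so the partition cannot be one of those with a marked point below $z^*$.

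From now on, $\ell_k$ denotes the perturbed function. A sum of these functions can be reported in $O(n^2L)$ bits, using the power sums of the indices. To *evaluate* a public point, each block reports the sum of its functions that are positive there. This gives the objective value and a cut.

One round also suffices to draw $m$ scenarios independently according to given weights. Each block reports its total weight and $m$ local draws, and shared randomness merges them.

We use one standard sampling fact. An arrangement of $N$ hyperplanes in $O(n)$ dimensions has $N^{O(n)}$ sign patterns. Whether a hyperplane meets a relatively open simplex is determined by its signs at the vertices. Hence at most $N^{O(n^2)}$ sets of scenarios arise as those meeting a simplex.

Fix any family of $N^{O(n^2)}$ sets. By Hoeffding's inequality,

$$m=O\big(\epsilon^{-2}(n^2\log N+\log(1/\beta))\big) \tag{9}$$

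draws estimate the probabilities of all its members within $\epsilon$, except with probability $\beta$. We call such a sample *$\epsilon$-accurate*. The protocols below stop and fail if an inaccurate sample would make them exceed their stated bounds.

### 3.2 A fixed number of first-stage variables

Proof of Theorem 2(i): Maintain the best objective value $U$ found so far. Let $\hat f$ be the lower model formed by $g$ plus the maximum of zero and all cuts. The set $\mathcal K=\{x\in Q:\hat f(x)<U\}$ is convex and only shrinks. When it is empty, the best point found is optimal.

We describe how to *clear* a flat $E$ of dimension $d$, that is, how to make $\mathcal K\cap E$ empty. For $d=0$, one evaluation suffices. For $d\ge1$, call a scenario *live* if its zero set meets $\mathcal K\cap E$ and does not contain $E$.

While live scenarios exist, draw an $\epsilon$-accurate uniform sample of $m$ of them. Their zero sets subdivide a fixed $d$-simplex containing $Q\cap E$. Clear, in parallel, all $(d-1)$-flats spanned by vertices of this subdivision.

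If $\mathcal K\cap E$ is still nonempty, one of its points lies in a $d$-simplex spanned by vertices of a single cell. The flats of the facets of this simplex have been cleared, so the convex set $\mathcal K\cap E$ lies in its interior. No sampled zero set meets that interior. Hence at most an $\epsilon$ fraction of the live scenarios remain live.

When no scenario is live, each $\ell_k$ has constant sign on $\mathcal K\cap E$. Evaluating one point of this set gives a cut that is exact on its closure. Evaluating the minimizer of $g$ plus this cut over the closure then clears $E$.

Each call has $O(1+\log N/\log(1/\epsilon))$ phases, and the recursion has depth $n$. At most $(m+n+1)^{O(n^3)}$ calls run simultaneously. Take $\beta=N^{-O_n(1)}$ small enough for a union bound, and $\epsilon=s^{-c_n}$ with $c_n>0$ small. By (9), the messages fit in $sL$ bits when $C_n$ is large. Clearing $\mathbb R^n$ takes $O_n((\log N/\log s)^n)$ rounds. □

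### 3.3 Many first-stage variables

For large $n$, we recurse on the number of scenarios. We predict the signs of most scenarios at the minimizer $x^*$ of (8), aggregate them accordingly, and look for a prediction that is wrong.

The predictions come from the halving rule of online learning [11], applied to simplices as in [3]. The search for a wrong prediction combines Clarkson's doubling [5] with well-conditioned bases of the kind used in $\ell_1$ regression [6].

Suppose $A$ is split into $A'$ and a nonempty set $A''$. For each $k\in A''$ we are given $b_k\in\{\ell_k,-\ell_k\}$, and the prediction is $b_k(x^*)<0$. The objective of (8) can be written as

$$G(x)+\Phi(x),\qquad\Phi(x)=\sum_{k\in A''}b_k(x)_+ .$$

Here $G$ is the sum of $g$, the terms $\ell_k(x)_+$ for $k\in A'$, and an affine function that becomes public after one round. Minimizing $G$ plus a public convex function is therefore an instance of (8) on $A'$.

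**Algorithm 1** Search for a wrong prediction

> Set $u_k=1/N$ for $k\in A''$, and $H=\lceil2(n+1)\lceil\log N\rceil/\epsilon\rceil$. For $t=1,\dots,H$:
>
> 1. Let $U=\sum_ku_k$. Draw $\lceil\epsilon^{-1}\ln(1/\beta)\rceil$ independent samples, each of $m$ scenarios chosen with probabilities $u_k/U$. Each sample defines $\tilde\Phi(x)=\frac Um\sum_{k\in\text{sample}}b_k(x)_+/u_k$.
> 2. For each sample, minimize $G+(1-\epsilon)\tilde\Phi$ over $Q$ recursively. Keep the sample with the lowest minimum. Let $x_t$ be its minimizer and $\tau_t=\tilde\Phi(x_t)$. Evaluate $x_t$.
> 3. Let $V_t=\{k:b_k(x_t)>\tau_tu_k\}$. Put $y^t_k=u_k$ for $k\in V_t$, and $y_k^t=b_k(x_t)_+/\tau_t$ otherwise, with $0/0=0$.
> 4. Double $u_k$ for every $k\in V_t$.
>
> Choose $t$ uniformly. Return $k$ with probability proportional to $y_k^t$, or any $k$ if $y^t=0$.

We choose $m$ by (9) so that each sample is $\epsilon/(1+2H)$-accurate for the sets $\{k:b_k(x)>\vartheta u_k\}$, where $x\in\mathbb R^n$ and $\vartheta\in\mathbb R$. A block's total of $y^t_k$ can be reported through a sum of weights and a sum of data.

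**Lemma 4** *Suppose the recursive calls are exact. Apart from sampling failures, each of probability at most $\beta$, either some $x_t$ equals $x^*$, or the final draw gives $b_k(x^*)\ge0$ with probability at least $1-3\epsilon$.*

Proof: We bound the total of $y^t$ from above, and then bound from below its part on the wrong predictions.

We have $y_k^t=u_k\int_0^1\mathbf 1[b_k(x_t)>\vartheta\tau_tu_k]\,d\vartheta$. As long as $U\le1+2H$, accuracy of the sample gives

$$\sum_ky_k^t\le\epsilon+\frac Um\sum_{k\in\text{sample}}\frac{y^t_k}{u_k}\le1+\epsilon . \tag{10}$$

Step 4 therefore increases $U$ by at most 2. By induction, $U\le1+2H$ throughout.

Each $\tilde\Phi(x^*)$ is nonnegative with mean $\Phi(x^*)$. By Markov's inequality, $(1-\epsilon)\tilde\Phi(x^*)\le\Phi(x^*)$ with probability at least $\epsilon$. Except with probability $\beta$, this holds for some sample in step 1. Then

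$$G(x_t)+(1-\epsilon)\tau_t\le G(x^*)+\Phi(x^*).$$

The optimality conditions give $\lambda_k\in[0,1]$, with $\lambda_k=0$ when $b_k(x^*)<0$, such that $x^*$ minimizes $G+\sum_k\lambda_kb_k$ over $Q$ with value $G(x^*)+\Phi(x^*)$. Suppose no $x_t$ equals $x^*$. Strong convexity then yields

$$\sum_k\lambda_kb_k(x_t)>(1-\epsilon)\tau_t\ge0 . \tag{11}$$

The vectors $(\lambda_kb_k(x))_k$ span a space of dimension at most $n+1$. Give this space the $\ell_1$ norm. By Auerbach's lemma, it has a basis of unit vectors whose coordinate functionals have norm one. Let $\rho_k$ be the sum of the absolute values of their $k$th entries. Then $\sum_k\rho_k\le n+1$, and for all $x$,

$$|\lambda_kb_k(x)|\le\rho_k\sum_{k'}|\lambda_{k'}b_{k'}(x)| .$$

Put $\Pi=\sum_k\lambda_kb_k(x_t)_+$ and $\pi_k=\lambda_kb_k(x_t)_+/\Pi$. By (11), $\Pi>(1-\epsilon)\tau_t$ and $\sum_k|\lambda_kb_k(x_t)|\le2\Pi$. Thus $\sum_k\pi_k=1$ and $\pi_k\le2\rho_k$.

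Let $W_t=\{k\in V_t:u_k<1\}$, using the weights before doubling. For $k\notin V_t$ we have $y^t_k\ge(1-\epsilon)\pi_k$. For $k\in V_t\setminus W_t$ we have $y_k^t\ge1\ge\pi_k$. Hence

$$\sum_{k:\lambda_k>0}y_k^t\ge1-\epsilon-2\sum_{k\in W_t}\rho_k .$$

Each $k$ belongs to at most $\lceil\log N\rceil$ of the sets $W_t$. The average of the right side over $t$ is therefore at least $1-2\epsilon$. By (10), the returned scenario has $\lambda_k>0$ with probability at least $(1-2\epsilon)/(1+\epsilon)\ge1-3\epsilon$. □

We now describe the recursion. Put $\epsilon_0=N^{-1/(2r)}/9$.

**Algorithm 2** Solving (8)

> 1. If $|A|\le n/\epsilon_0$, report all scenarios of $A$ and solve (8) directly.
> 2. Otherwise draw an $\epsilon_0$-accurate uniform sample of $A$. Its zero sets subdivide a fixed simplex containing $Q$. Let $\mathcal C$ consist of the relatively open simplices that are spanned by vertices of the subdivision and are met by at most a $2\epsilon_0$ fraction of the sampled zero sets.
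> 3. While $\mathcal C\ne\emptyset$:
>    - Let $A'$ consist of the scenarios whose zero sets meet at least a third of $\mathcal C$.
>    - For every other $k\in A$, choose $b_k=\pm\ell_k$ to be negative on at least a third of $\mathcal C$.
>    - Run Algorithm 1. For the returned $k$, delete from $\mathcal C$ the simplices on which $b_k<0$.
> 4. Return the best point evaluated.

Proof of Theorem 2(ii): We may assume that $r\le\lceil\log N\rceil$. Write poly for a quantity bounded by $(n\log N)^{O(1)}$, and put $\beta=\exp(-C(n\log N)^2)$ for a large constant $C$.

*Size of the recursive calls.* Each member of $\mathcal C$ is met by at most $3\epsilon_0|A|$ zero sets. Double counting gives $|A'|\le9\epsilon_0|A|=N^{-1/(2r)}|A|$. The recursion therefore has depth at most $2r$.

*Correctness.* By Carathéodory's theorem, $x^*$ lies in a relatively open simplex $\Delta^*$ spanned by vertices of one cell. A sampled zero set that meets $\Delta^*$ contains it, and so contains $x^*$. At most $n\le\epsilon_0|A|$ scenarios vanish at $x^*$. By accuracy of the sample, $\Delta^*\in\mathcal C$.

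Each iteration of step 3 deletes at least a third of $\mathcal C$, and initially $\log|\mathcal C|\le\mathrm{poly}$. Hence there are at most $Z=\mathrm{poly}$ iterations. Take $\epsilon=1/(6Z)$.

Eventually $\Delta^*$ is deleted, and this requires $b_k(x^*)<0$. By Lemma 4, apart from sampling failures, $x^*$ has been evaluated by then with probability at least $1/2$. Repeat Algorithm 2 $\lceil\log(1/\beta)\rceil$ times and keep the best point. This reduces its failure probability to $\beta$.

*Cost.* Each call makes poly recursive calls and uses poly further rounds. The total number of rounds is $(n\log N)^{O(r)}$. The number of failure events has the same order, so a union bound applies when $C$ is large. By (9), the longest message has $\epsilon_0^{-2}\mathrm{poly}\cdot L=N^{1/r}\mathrm{poly}\cdot L$ bits. □

### 3.4 Proof of Corollary 1

For (i), take $r=n$ in Theorem 1 and use $2^n\le\binom{2n}{n}\le4^n$.

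For (ii), take $r=\lfloor c_n\log N/\log s\rfloor$ with $c_n>0$ small. Since $s\ge\log N$, we have $\binom{n+r}{n}\le s^{O(n)}$. Theorem 1 therefore applies when $r\ge1$, and gives $R\ge r^n/n!-4$. Combine this with the trivial bound $R\ge1$ and with Theorem 2(i).

For (iii), the upper bound is Theorem 2(ii) with $r=\lceil\sqrt{\log N/\log n}\rceil$. For the lower bound, take $r=\lfloor\sqrt{\log N/(3\gamma\log n)}\rfloor$. Then $1\le r\le\sqrt n$, so $n^{r/2}\le\binom{n+r}{n}\le n^{2r}$. Either $s>n^r$, or Theorem 1 gives $R\ge n^{r/2}-4$. □

## 4 Expected value constrained programs and regression

Theorem 1 applies to every problem class containing (1), including joint simple recourse and general fixed recourse. It also transfers to the expected value constrained model of [16] and to least absolute deviations regression.

**Proposition 3** *After increasing $\gamma$ if necessary, the lower bound of Theorem 1 holds for computing an exact optimal solution, or the exact optimal value, of either of the following problems:*

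1. *minimizing a linear function of $n+1$ variables over a public polyhedron subject to $\sum_k\ell_k(x)_+\le B$, where $B$ is public;*
2. *minimizing $\sum_k|\ell_k(x)|$ over $\mathbb R^n$.*

Proof: Start from the instance of Section 2 before padding. Let $B$ be a public integer with $O(L)$ bits that exceeds $2|c^\top x|+\sum_k|\ell_k(x)|$ on $X$ for all outcomes.

For the first problem, minimize a new variable $x_0\ge0$ over $x\in X$, subject to

$$\sum_k\ell_k(x)_++(2B+c^\top x-x_0)_+\le B .$$

This constraint is equivalent to $x_0\ge f(x)+B$. An optimal solution or value therefore gives the corresponding output for (1).

For the second problem, keep all the terms $|\ell_{j,i}(x)|$. Give block $j$ the additional term $|B+\sum_i\ell_{j,i}(x)|$, with $2c^\top x$ added inside the absolute value when $j=1$. Since $|t|+t=2t_+$, the resulting objective is at least $2f(x)+JB$ everywhere, with equality on $X$. In a regular outcome, its minimum is thus $2z^*+JB$, and its minimizers minimize $f$ over $\mathbb R^n$. Proposition 1 applies to them.

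Both reductions are local to the blocks. They add at most $J$ scenarios and increase $L$ by a constant factor, so the argument of Section 2.4 goes through. □

## 5 Concluding remarks

A small certificate of optimality exists both for the maximum of many simple recourse costs and for their expectation. For the maximum, a few rounds of small messages find it. For the expectation this is impossible in the worst case, even when the certificate consists of two aggregated scenarios. A polynomial guarantee for a partition-based method with small master problems must therefore involve the accuracy, the length of the data, or additional structure.

Three questions remain. First, Algorithm 2 enumerates exponentially many simplices, and we do not know whether its round bound can be attained in polynomial time. Second, we have not determined the complexity when $n$ grows much more slowly than $\log N$. Third, our instances use random technology rows and coefficients of very different magnitudes. They do not predict the behavior of decomposition on well-scaled sampled data, and the best lower bound for a fixed technology matrix remains to be found.
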